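\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dl}{\delta_{\ell_1}}

\begin{document}

\begin{frontmatter}

\title{The power of learned redundant operators in analysis-based Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
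Unfolding networks that learn a redundant analysis operator have been observed to outperform networks that learn an orthogonal one. We study what the $\ell_1$-analysis decoder behind these networks can recover when its operator depends on the measurement matrix, as a trained operator does. First, this decoder is universal: some frame recovers a given finite union of subspaces if and only if the measurement matrix is injective on it. Second, for Gaussian matrices and i.i.d.\ sparse signals, a Parseval frame with polynomially many rows can be trained in polynomial time to give exact and stable recovery at every sampling rate above the threshold of Bayes-optimal approximate message passing. This threshold is strictly below the Donoho--Tanner curve, and for signals of large dynamic range it approaches one measurement per nonzero entry. The unfolding network ADMM-DAD inherits the guarantee with polynomially many layers. Finally, we prove that redundancy is necessary. At proportional sparsity $k$, every orthogonal operator, however it is trained, needs order $k\log(n/k)$ Gaussian measurements. Below this order, recovering all $k$-sparse vectors requires exponentially many rows.
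\end{abstract}

\end{frontmatter}

\section{Introduction}

In \emph{Compressed Sensing} (CS), a signal $x\in\R^n$ has to be reconstructed from $m<n$ measurements $y=Ax+e$. The analysis approach \cite{cenr,nam} selects, among the signals that fit the data, one that minimizes $\|\Phi x\|_1$, where $\Phi\in\R^{N\times n}$ is an \emph{analysis operator}. Deep unfolding \cite{lista} turns a solver for this problem into a network and learns $\Phi$ from examples. ADMM-DAD \cite{admmdad} is such a network with $N>n$, while the ISTA-net of \cite{istagen} learns an orthogonal $\Phi$.

Much of the theory of these networks concerns the gap between training and test error \cite{istagen,schnoor,kp,adv}; see \cite{survey} for a recent survey, and \cite{alberti} for learned variational decoders. Kouni and Panagakis \cite{kp} bound this gap for ADMM-DAD by roughly $\sqrt{NnL/s}$, for $L$ layers and $s$ samples. Such a bound describes the cost of redundancy. Their experiments also show a benefit: the test error falls as $N$ grows, and it is smaller than that of the orthogonal baseline. They conjecture that learning a frame is the reason.

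Classical theory gives little support to this idea when the signals are already sparse in an orthonormal basis. Recovery guarantees for $\ell_1$-analysis minimization \cite{cenr,genzel} fix $\Phi$ first and then draw $A$. For the true sparsifying basis and Gaussian $A$, recovery stops at the Donoho--Tanner curve \cite{dt,almt}. Bayes-optimal \emph{approximate message passing} (AMP) needs fewer measurements \cite{dmm,kmssz}, and Celentano and Montanari \cite{cm} proved that permutation-invariant convex penalties cannot, in general, match it.

A trained operator differs from these penalties in one respect: it is chosen \emph{after} $A$. We show that this dependence, combined with redundancy, changes what convex decoding can do. Our contributions are the following.
\begin{enumerate}
\item In Section~\ref{univsec} we prove that $\ell_1$-analysis minimization is a universal decoder. For every $A$ and every union of $M$ subspaces on which $A$ is injective, one frame with $O(mnM^2)$ rows recovers the whole union (Theorem~\ref{universal}). In particular, $2k$ Gaussian measurements suffice for all $k$-sparse vectors.
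\item In Sections~\ref{trainsec}--\ref{recsec} we prove our main result (Theorem~\ref{main}). For Gaussian $A$ and i.i.d.\ sparse signals, a polynomial-time training procedure returns a Parseval frame of polynomial size that succeeds at every sampling rate above the Bayes-AMP threshold. Thus minimizing one fixed norm beats the Donoho--Tanner curve, and for suitable signal laws it needs only $(1+\varepsilon)k$ measurements. ADMM-DAD with polynomially many layers has the same guarantee (Corollary~\ref{dad}).
\item In Section~\ref{lowersec} we prove two lower bounds for Gaussian $A$, proportional sparsity and $m\le ck\log(n/k)$. No orthogonal operator recovers typical signals, even if it is trained on $A$ with unlimited data (Theorem~\ref{orth}). No operator with fewer than $e^{c'k}$ rows recovers all $k$-sparse vectors (Theorem~\ref{exponential}).
\end{enumerate}
Together, the last two items separate learned Parseval frames from learned orthonormal bases by an unbounded factor in the number of measurements (Corollary~\ref{separation}). This establishes a precise form of the advantage conjectured in \cite{kp}.

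\medskip
\noindent\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. We put $[n]=\{1,\dots,n\}$, and $h_S$ is the restriction of $h$ to $S\subset[n]$. Scalar functions act on vectors entrywise, and $\sgn(0)=0$. Soft thresholding is $\mathcal S_\alpha(t)=\sgn(t)(|t|-\alpha)_+$. The matrix $[B_1;B_2]$ stacks $B_1$ on $B_2$. We call $\Phi$ a \emph{frame} if it is injective, and a \emph{Parseval frame} if $\Phi^T\Phi=I$. A Parseval frame with $N=n$ is an orthogonal matrix. The letter $Z$ denotes a standard Gaussian variable independent of everything else. The constants $C,c$ do not depend on $n$ and, unless a statement fixes them, may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$.

\section{Background on decoders and sampling thresholds for CS}

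\subsection{Analysis-based CS and ADMM-DAD}

For $\lambda>0$, the generalized LASSO minimizes
\begin{equation}\label{lasso}
f(w)=\tfrac12\|Aw-y\|^2+\lambda\|\Phi w\|_1 .
\end{equation}
Started from $z^0=u^0=0$, ADMM with penalty $\rho>0$ reads\footnote{We use the standard sign of $u^l$ in the second update \cite{boyd}.}
\begin{equation}\label{admm}
\begin{aligned}
x^{l+1}&=(A^TA+\rho\Phi^T\Phi)^{-1}\big(A^Ty+\rho\Phi^T(z^l-u^l)\big),\\
z^{l+1}&=\mathcal S_{\lambda/\rho}(\Phi x^{l+1}+u^l),\\
u^{l+1}&=u^l+\Phi x^{l+1}-z^{l+1}.
\end{aligned}
\end{equation}
ADMM-DAD treats these iterations as layers and $\Phi$ as the trainable parameter. Its final clipping step cannot increase the error when the clipping ball contains $x$, so we omit it. With many layers and small $\lambda$, the network approaches the following decoder.

\begin{definition}
The \emph{$\ell_1$-analysis decoder} is the set-valued map
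\[
\Delta_\Phi(y)=\operatorname{argmin}\{\|\Phi w\|_1:\ Aw=y\}.
\]
We say that $\Phi$ \emph{recovers} $x$ if $\Delta_\Phi(Ax)=\{x\}$.
\end{definition}

Throughout, $\Phi$ may depend on $A$ and on training data. It never depends on the vector $y$ that is being decoded.

\subsection{Random sparse signals: $\ell_1$-minimization and message passing}

Except in Section~\ref{univsec}, we work in the following model.

\begin{assume}\label{model}
We let $n\to\infty$ with $m/n\to\delta\in(0,1)$. The entries of $A$ are i.i.d.\ $\mathcal N(0,1/m)$, those of $e$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and those of $x$ are i.i.d.\ copies of a fixed random variable $X$. The three are independent. The variable $X$ is symmetric and subgaussian, $\Prob(X\ne0)=\kappa\in(0,1)$, and $X$ has a density conditionally on $X\neq0$.
\end{assume}

By rotation invariance, the same results hold for signals that are sparse in any given orthonormal basis. For $\Phi=I$, recovery succeeds with high probability above, and fails with high probability below, the Donoho--Tanner threshold \cite{dt,almt}
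\begin{equation}\label{dtcurve}
\dl=\min_{\alpha\ge0}\big\{\kappa(1+\alpha^2)+(1-\kappa)\,\E\,\mathcal S_\alpha(Z)^2\big\}>\kappa .
\end{equation}
As $\kappa\to0$, we have $\dl\sim2\kappa\log(1/\kappa)$. No decoder succeeds for $\delta<\kappa$ \cite{wv}. The threshold of Bayes-optimal AMP is
\begin{equation}\label{ampcurve}
\delta_*=\max\Big\{\kappa,\ \sup_{\tau>0}\frac{\mathrm{mmse}(\tau)}{\tau^2}\Big\},\qquad
\mathrm{mmse}(\tau)=\E\big(X-\E[X\mid X+\tau Z]\big)^2 .
\end{equation}
Bayes-AMP is optimal among general first-order methods \cite{cmw}, and it is the usual benchmark for efficient algorithms \cite{cm}. For $\kappa=0.1$ and Gaussian nonzero entries, numerical evaluation gives $\delta_*\approx0.21$ and $\dl\approx0.33$; compare \cite{kmssz}. The sampling rate $0.25$ used in \cite{kp} lies between the two.

The next two facts are familiar from the AMP literature, and we include a short proof.

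\begin{proposition}\label{thresholds}
We always have $\delta_*<\dl$. If, conditionally on $X\ne0$, the variable $\log|X|$ is uniform on $[-H,0]$, then $\delta_*\to\kappa$ as $H\to\infty$.
\end{proposition}

\begin{proof}
Let $\varepsilon\in(0,1)$. The risk $\E\big((\mu+Z)\one_{|\mu+Z|>\alpha}-\mu\big)^2$ of hard thresholding is bounded and continuous in $\mu$, and tends to $1$ as $|\mu|\to\infty$. For large $\alpha$ it is at most $\varepsilon$ at $\mu=0$. It is then at most $1+\varepsilon$ outside some range $0<\mu_1\le|\mu|\le\mu_2$, so
\[
\mathrm{mmse}(\tau)/\tau^2\le\kappa+\varepsilon+C_\varepsilon\,\Prob(\mu_1\tau\le|X|\le\mu_2\tau).
\]
In the log-uniform case the last probability is at most $\log(\mu_2/\mu_1)/H$, which proves the second claim.

In general, that probability vanishes as $\tau\to0$ and as $\tau\to\infty$. Taking $\varepsilon<\dl-\kappa$, it remains to treat $\tau$ in a compact subset of $(0,\infty)$. The risk $\E(\mathcal S_\alpha(\mu+Z)-\mu)^2$ increases strictly with $|\mu|$, to the limit $1+\alpha^2$. For the optimal $\alpha$ in \eqref{dtcurve}, the risk of $\mathcal S_{\alpha\tau}(X+\tau Z)$ divided by $\tau^2$ is therefore continuous in $\tau$ and strictly smaller than $\dl$.
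\end{proof}

We also need some standard properties of Gaussian matrices.

\begin{lemma}[Proof in the supplementary material]\label{gauss}
Let $P_A$ be the orthogonal projection onto the row space of $A$, and let $S$ be the support of $x$. The following hold with high probability.
\begin{enumerate}[(i)]
\item $\|A\|\le C_\delta$ and $\|A^+\|\le C_\delta$.
\item If $\delta>\kappa$, then $\|h_{S^c}\|_1\ge\sqrt n\,(c_0\|h\|-C_0\|Ah\|)$ for all $h\in\R^n$. Here $c_0\in(0,1]$ and $C_0$ depend only on $\delta$ and $\kappa$.
\item $|\ip{\phi}{(P_A-\frac mnI)\phi'}|\le n^{-2/5}$ for all $n^{1/10}$-sparse unit vectors $\phi,\phi'$.
\item If $\delta\le\theta$, then $\|P_A\phi\|\le\|\phi\|/100$ for all $\theta n$-sparse $\phi$. Here $\theta\in(0,1)$ is an absolute constant.
\end{enumerate}
\end{lemma}

\section{Recovery Analysis of Redundant Operators}

A row of $\Phi$ in the row space of $A$ is constant on $\{w:Aw=y\}$, so it has no effect on the decoder. Both constructions below use rows that are \emph{close} to this row space. Their large component acts as a switch controlled by $y$, and their small component acts on the unknown part of the signal.

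\subsection{Universality of the $\ell_1$-analysis decoder}\label{univsec}

\begin{theorem}\label{universal}
Let $A\in\R^{m\times n}$ be any matrix, and let $\mathcal K=V_1\cup\dots\cup V_M$ be a union of linear subspaces of $\R^n$. A frame that recovers every $x\in\mathcal K$ exists if and only if $A$ is injective on $\mathcal K$. In that case, $N=2mnM^2+n$ rows suffice.
\end{theorem}

\begin{proof}
Injectivity is clearly necessary, so assume it. For each $j$, choose $G_j\in\R^{n\times m}$ with $G_jAx=x$ on $V_j$. Let $Q_j$ be the orthogonal projection of $\R^m$ onto $(AV_j)^\perp$.

If $x\in\mathcal K$ and $Q_jAx=0$, then $x\in V_j$ by injectivity, and so $x-G_jAx=0$. Thus, on each $V_l$, the kernel of $Q_jA$ is contained in the kernel of $I-G_jA$. There are finitely many pairs $(j,l)$, so for some $\Lambda<\infty$,
\begin{equation}\label{dominate}
\|x-G_jAx\|_\infty\le\Lambda\|Q_jAx\|\qquad\text{for all }x\in\mathcal K,\ j\in[M].
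\end{equation}
Pick $u_1,\dots,u_{mM}\in\R^m$, any $m$ of which are linearly independent. After multiplying them by a large common factor, for every $v\ne0$ at most $m-1$ of them satisfy $|\ip{u_t}{v}|\le\Lambda\|v\|$. Define
\[
F_j(w)=\sum_{t=1}^{mM}\sum_{i=1}^n\max\big\{|(w-G_jAw)_i|,\ |\ip{u_t}{Q_jAw}|\big\}.
\]
Since $\max\{|a|,|b|\}=\frac12|a+b|+\frac12|a-b|$, we have $\frac12\|w\|_1+\sum_jF_j(w)=\|\Phi w\|_1$ for a frame $\Phi$ with the stated number of rows.

Let $x\in\mathcal K$ and $h\in\ker A$. Adding $h$ to $x$ leaves the second argument of every maximum unchanged. If $x\in V_j$, both arguments vanish at $x$, and so $F_j(x+h)-F_j(x)=mM\|h\|_1$.

If $x\notin V_j$, then $Q_jAx\neq0$. By \eqref{dominate}, for all but $m-1$ values of $t$ the maxima at $x$ are attained by the second argument, so these terms cannot decrease. Each remaining value of $t$ loses at most $\|h\|_1$. Since $x$ lies in at least one $V_j$,
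\[
\|\Phi(x+h)\|_1-\|\Phi x\|_1\ge\big(mM-(m-1)(M-1)-\tfrac12\big)\|h\|_1\ge\tfrac12\|h\|_1 .\qedhere
\]
\end{proof}

\begin{remark}
If all $V_j$ have dimension at most $k$, a Gaussian matrix with $m\ge2k$ is almost surely injective on $\mathcal K$ \cite{ludo,bd}. This covers sparse, block-sparse and cosparse signals \cite{nam}. In contrast, with $\Phi=I$ every matrix needs order $k\log(n/k)$ rows to recover all $k$-sparse vectors \cite[Chapter 10]{rf}. Theorem~\ref{universal} gives no control of noise amplification, which for so few measurements can be large for every decoder \cite{gpv}.
\end{remark}

For sparse vectors, $M=\binom nk$ is exponentially large. We now show that typical signals need only polynomial redundancy.

\subsection{Training a Parseval frame}\label{trainsec}

Let $\mathbf S=\{(x_i,y_i)\}_{i=1}^s$ be i.i.d.\ training pairs, all generated with the same $A$. The procedure has one parameter, an integer $J\ge n$, and it uses $s=J^2$ pairs.

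\begin{enumerate}
\item Draw independent $g_1,\dots,g_J\sim\mathcal N(0,I_m)$, and put $\psi(y)=(\sgn\ip{g_j}{y})_{j\le J}$.
\item Find $\hat B=(\hat b_1|\dots|\hat b_J)\in\R^{n\times J}$ that minimizes
\[
\frac1s\sum_{i=1}^s\|B\psi(y_i)-\sgn(x_i)\|^2\quad\text{over }\|B\|_F\le1,
\]
up to an additive error of $1$.
\item Let $\Phi_0\in\R^{J\times n}$ have the rows $nJ\,A^Tg_j-\hat b_j$.
\item Put $R=\lceil n^2\|\Phi_0\|_F^2\rceil$ and $U=(n^{-2}I-\Phi_0^T\Phi_0/R)^{1/2}$. Return
\begin{equation}\label{frame}
\Phi=(1+n^{-2})^{-1/2}\,[\,I;\ U;\ \underbrace{\Phi_0/R;\dots;\Phi_0/R}_{R\text{ copies}}\,].
\end{equation}
\end{enumerate}
Step 2 is a convex least-squares problem, and the law of $X$ is not an input. Step 4 only serves to make the frame Parseval. Indeed, $\Phi^T\Phi=I$, $\|U\|\le1/n$, and
\begin{equation}\label{norm}
(1+n^{-2})^{1/2}\|\Phi w\|_1=\|w\|_1+\|Uw\|_1+\|\Phi_0w\|_1 .
\end{equation}

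\begin{definition}
Let $\mathcal P_D$ be the class of odd polynomial maps $p:\R^m\to\R^n$ of degree at most $D$ whose coefficients are at most $n^D$ in absolute value. We write $\bar y=y/\|y\|$, with $\bar y=0$ if $y=0$.
\end{definition}

The following generalization bound shows that Step 2 competes with this whole class.

\begin{proposition}\label{oracle}
Fix $D$, let $n$ be large enough, and let $J\ge n^{3D+3}$. For every distribution of pairs $(x,y)$ and every $p\in\mathcal P_D$, a fresh pair satisfies
\[
\E\|\hat B\psi(y)-\sgn(x)\|^2\le\E\|p(\bar y)-\sgn(x)\|^2+8 .
\]
The first expectation also averages over $\mathbf S$ and the $g_j$.
\end{proposition}

\begin{proof}
Let $\He_\alpha$ be the multivariate Hermite polynomials, with generating function $e^{\ip tg-\|t\|^2/2}$. Conditioning this function on $\ip{g}{\bar y}$ gives, for $g\sim\mathcal N(0,I_m)$ and odd $|\alpha|$,
\[
\E\big[\He_\alpha(g)\sgn\ip gy\big]=\gamma_{|\alpha|}\,\bar y^{\alpha}.
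\]
Here $\gamma_j=\E[\He_j(Z)\sgn Z]=\sqrt{2/\pi}\,\He_{j-1}(0)$, which is nonzero for odd $j$.

Write $p(v)=\sum_\alpha p_\alpha v^\alpha$, and set $b(g)=\sum_\alpha p_\alpha\He_\alpha(g)/\gamma_{|\alpha|}$. Then $\E[b(g)\sgn\ip gy]=p(\bar y)$. By orthogonality,
\[
V:=\E\|b(g)\|^2=\sum_\alpha\alpha!\,\|p_\alpha\|^2/\gamma_{|\alpha|}^2\le C_Dn^{3D+1}.
\]
Let $B^*$ have the columns $b(g_j)/J$. For fixed $y$, the vector $B^*\psi(y)$ has mean $p(\bar y)$ and total variance at most $V/J$. Moreover $\Prob(\|B^*\|_F>1)\le V/J$, and on that event we may use $B=0$, whose loss is at most $n$. Hence the best true loss over $\|B\|_F\le1$ exceeds that of $p$ by at most $(n+1)V/J\le1$ on average.

Up to a term independent of $B$, the loss of one pair equals
\[
\operatorname{tr}(B\psi\psi^TB^T)-2\ip{B}{\sgn(x)\psi^T}.
\]
The matrices $\psi\psi^T$ and $\sgn(x)\psi^T$ have at most $J^2$ entries, all in $[-1,1]$. So each of their empirical means has expected Frobenius error at most $J/\sqrt s=1$. The expected uniform deviation over $\|B\|_F\le1$ is therefore at most $3$, and empirical minimization loses at most twice this. Adding the optimization error gives $1+6+1=8$.
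\end{proof}

\subsection{Predicting the signs with a polynomial}

Given scalar functions $\eta_0,\eta_1,\dots$, put $\tau_0^2=\sigma^2+\E X^2/\delta$ and
\begin{equation}\label{se}
\tau_{t+1}^2=\sigma^2+\frac1\delta\E\big(\eta_t(X+\tau_tZ)-X\big)^2,\qquad
\beta_t=\frac1\delta\E\,\eta_t'(X+\tau_tZ).
\end{equation}
AMP starts from $w^0=0$, $d^0=y$ and iterates
\begin{equation}\label{amp}
r^t=w^t+A^Td^t,\qquad w^{t+1}=\eta_t(r^t),\qquad d^{t+1}=y-Aw^{t+1}+\beta_td^t .
\end{equation}
We use the state evolution theorem, in the form with deterministic coefficients $\beta_t$.

\begin{theorem}[{\cite{bm,bmn}}]\label{sethm}
Let the $\eta_t$ be Lipschitz. Let $\Psi:\R^2\to\R$ satisfy $|\Psi(a)-\Psi(b)|\le C(1+\|a\|+\|b\|)\|a-b\|$. Then, for every fixed $t$,
\[
\frac1n\sum_{i=1}^n\Psi(x_i,r_i^t)\longrightarrow\E\,\Psi(X,X+\tau_tZ)\quad\text{in probability.}
\]
\end{theorem}

State evolution is also known for polynomial nonlinearities \cite{blm}. We derive the version that we need from Theorem~\ref{sethm}.

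\begin{lemma}[Proof in the supplementary material]\label{polyse}
Let $\eta_0,\dots,\eta_t$ be fixed polynomials, and let $q$ be the polynomial map $y\mapsto w^{t+1}$ defined by \eqref{amp}. Then $\max_i\E\,q(\zeta y)_i^4=O(1)$ for every fixed $\zeta\in\R$, and
\[
\frac1n\E\|q(y)-\sgn(x)\|^2\longrightarrow\E\big(\eta_t(X+\tau_tZ)-\sgn X\big)^2 .
\]
\end{lemma}

\begin{proposition}\label{predict}
Let $\delta>\delta_*$ and $\varepsilon>0$, and let $\mathcal A$ be the event $\|A\|\le C_\delta$. There are $\sigma_0>0$ and $D\in\mathbb N$ with the following property. For every $\sigma\in[0,\sigma_0]$ and all large $n$, there is a map $p\in\mathcal P_D$, depending on $A\in\mathcal A$, such that
\[
\E\big[\one_{\mathcal A}\,\|p(\bar y)-\sgn(x)\|^2\big]\le\varepsilon n .
\]
\end{proposition}

\begin{proof}
First let $\sigma=0$, and fix $\vartheta\in(\delta_*/\delta,1)$. The law of $X+\tau Z$ is symmetric and subgaussian, so odd polynomials are dense among the odd functions in its $L^2$ space. The posterior mean is odd. By \eqref{ampcurve} and \eqref{se}, we can therefore choose odd polynomials $\eta_0,\eta_1,\dots$ successively so that $0<\tau_{t+1}^2\le\vartheta\tau_t^2$.

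As $\tau\to0$, we have $\sgn(X+\tau Z)\one_{|X+\tau Z|>\sqrt\tau}\to\sgn X$ almost surely. So we may stop at a large $t$ and take as the last function an odd polynomial $\eta_t$ with
\[
\E\big(\eta_t(X+\tau_tZ)-\sgn X\big)^2<\varepsilon/2 .
\]
For these fixed polynomials, \eqref{se} is continuous in $\sigma$. Hence the inequality persists for $\sigma\le\sigma_0$, for some $\sigma_0>0$.

Let $q$ be as in Lemma~\ref{polyse}, and put $p(v)=q(\tau_0\sqrt m\,v)$. This map is odd. It results from a bounded number of matrix multiplications and fixed entrywise polynomials, so on $\mathcal A$ it belongs to $\mathcal P_D$ for a constant $D$. By Lemma~\ref{polyse}, it remains to show that $\E[\one_{\mathcal A}\|p(\bar y)-q(y)\|^2]=o(n)$.

Let $q_j$ be the homogeneous parts of $q$, and put $\zeta=\tau_0\sqrt m/\|y\|$. Then
\[
p(\bar y)-q(y)=\sum_j(\zeta^j-1)\,q_j(y).
\]
Each $q_j(y)$ is a fixed linear combination of $q(y),q(2y),\dots,q((D+1)y)$, so its entries have bounded fourth moments. Given $x$, the entries of $y$ are i.i.d.\ $\mathcal N(0,\sigma^2+\|x\|^2/m)$. Hence $\zeta\to1$ in probability and $\Prob(\zeta>2)\le e^{-cn}$. The event $\zeta\le2$ contributes $o(n)$ by the Cauchy--Schwarz inequality. Its complement contributes $o(1)$, because $\|p(\bar y)\|\le n^C$ on $\mathcal A$ and $\E\|q(y)\|^4=O(n^2)$.
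\end{proof}

\subsection{Recovery guarantees}\label{recsec}

\begin{theorem}\label{main}
Let Assumption~\ref{model} hold with $\delta>\delta_*$, and let $\varepsilon>0$. There are $a\in\mathbb N$ and $\sigma_0>0$ such that the following holds for every $\sigma\in[0,\sigma_0]$ and all large $n$. Train $\Phi$ as in Section~\ref{trainsec} with $J=n^a$. With probability at least $1-\varepsilon$ over $A$, the training and a fresh pair $(x,\,y=Ax+e)$, the operator $\Phi$ is a Parseval frame with $N\le n^{4a+6}$ rows, and
\[
\|\hat x-x\|\le C_1\|e\|\qquad\text{for every }\hat x\in\Delta_\Phi(y).
\]
The constant $C_1$ depends only on $\delta$ and $\kappa$. In particular, $\Phi$ recovers $x$ exactly when $\sigma=0$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{predict} with $\varepsilon c_0^2/64$ in place of $\varepsilon$, and take $a=3D+3$. Put $v=\hat B\psi(y)$. By Proposition~\ref{oracle}, applied conditionally on $A$, and Markov's inequality, the event
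\begin{equation}\label{close}
\|v-\sgn(x)\|\le c_0\sqrt n/4
\end{equation}
has probability at least $1-\varepsilon/2$ for large $n$. We work on this event, intersected with the high-probability events of Lemma~\ref{gauss} and those named below. With high probability $\|\Phi_0\|_F^2\le Cn^3J^3$, and so $N=2n+RJ\le n^{4a+6}$.

\emph{Step 1: the learned rows act as a linear term.} Let $x'=x+A^+e$, so that $Ax'=y$. With high probability, $\min_j|\ip{g_j}y|\ge\|y\|/(J\sqrt n)$ by a union bound. Also $\sqrt n\|y\|\ge\|x'\|$ with high probability, since both norms are of order $\sqrt n$. As $\|\hat b_j\|\le1$, it follows that $nJ|\ip{g_j}y|\ge|\ip{\hat b_j}{x'}|$ for all $j$. For every $w$ with $Aw=y$ we thus have
\[
\|\Phi_0w\|_1=\sum_j\big|nJ\ip{g_j}y-\ip{\hat b_j}w\big|\ge nJ\sum_j|\ip{g_j}y|-\ip vw,
\]
with equality for $w=x'$. Define $G(w)=\|w\|_1+\|Uw\|_1-\ip vw$. By \eqref{norm},
\[
(1+n^{-2})^{1/2}\big(\|\Phi w\|_1-\|\Phi x'\|_1\big)\ge G(w)-G(x').
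\]

\emph{Step 2: the linear term cancels the slope on the support.} Let $h=w-x$, so that $Ah=e$. By convexity, $\|w\|_1-\|x\|_1\ge\|h_{S^c}\|_1+\ip{\sgn(x)}h$. Using $\|U\|\le1/n$, \eqref{close} and Lemma~\ref{gauss}(ii), we obtain
\begin{align*}
G(w)-G(x)&\ge\|h_{S^c}\|_1-\big(\|v-\sgn(x)\|+n^{-1/2}\big)\|h\|\\
&\ge\sqrt n\,\big(\tfrac12c_0\|h\|-C_0\|e\|\big).
\end{align*}
The function $G$ is $3\sqrt n$-Lipschitz, so $G(x')-G(x)\le3C_\delta\sqrt n\|e\|$. Put $C_1=2(C_0+3C_\delta)/c_0$ and $c_1=\frac12c_0(1+n^{-2})^{-1/2}\ge c_0/4$. Then
\begin{equation}\label{growth}
\|\Phi w\|_1-\|\Phi x'\|_1\ge c_1\sqrt n\,\big(\|w-x\|-C_1\|e\|\big)\qquad\text{whenever }Aw=y .
\end{equation}
For $w\in\Delta_\Phi(y)$ the left-hand side is nonpositive, which proves the claim.
\end{proof}

The growth inequality \eqref{growth} transfers the result to networks of finite depth.

\begin{corollary}\label{dad}
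In the setting of Theorem~\ref{main}, the following also holds with probability at least $1-\varepsilon$. For every $\xi\in(0,1]$, ADMM-DAD with the trained $\Phi$, $\rho=1$, $\lambda=\xi/N$ and $L\ge N^5/\xi^2$ layers satisfies
\[
\|x^L-x\|\le2C_1\|e\|+\xi .
\]
\end{corollary}

\begin{proof}
The norm $\|\Phi\cdot\|_1$ is $\sqrt N$-Lipschitz. For arbitrary $w$, we apply \eqref{growth} to $w-A^+(Aw-y)$. This costs at most $C\sqrt N\|Aw-y\|$, which we absorb into the quadratic term of \eqref{lasso}:
\begin{equation}\label{lassogrowth}
f(w)-f(x')\ge\lambda c_1\sqrt n\,\big(\|w-x\|-C_1\|e\|\big)-C\lambda^2N .
\end{equation}
He and Yuan \cite{hy} proved that, for every fixed point $(z^*,u^*)$ of \eqref{admm},
\[
r^2:=\|z^L-z^{L-1}\|^2+\|u^L-u^{L-1}\|^2\le\big(\|z^*\|^2+\|u^*\|^2\big)/L .
\]
Here $\|u^*\|_\infty\le\lambda$, and $z^*=\Phi x^*$ for a minimizer $x^*$ of $f$. Thus $\|z^*\|\le\|\Phi x^*\|_1\le\|\Phi x'\|_1\le C\sqrt{Nn}$, and so $r\le\lambda$ for large $n$.

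The updates \eqref{admm} give three relations: $A^T(Ax^L-y)+\Phi^Tu^L=\Phi^T(z^{L-1}-z^L)$, then $u^L\in\lambda\,\partial\|z^L\|_1$, and $\|\Phi x^L-z^L\|\le r$. By convexity they imply
\[
f(x^L)-f(x')\le r\|x^L-x'\|+2\lambda\sqrt N\,r .
\]
Combining this with \eqref{lassogrowth} and dividing by $\lambda$, we get
\[
c_1\sqrt n\,\big(\|x^L-x\|-C_1\|e\|\big)\le\|x^L-x\|+C_\delta\|e\|+C\xi .
\]
The claim follows for large $n$.
\end{proof}

\noindent\textbf{Comparison with related work}: By Proposition~\ref{thresholds}, Theorem~\ref{main} improves on the Donoho--Tanner threshold for every law in Assumption~\ref{model}. Earlier improvements for Gaussian matrices use message passing \cite{kmssz}, reweighting based on a first reconstruction \cite{kxah}, or unrolled networks that learn the Bayes-AMP denoisers \cite{karan}. To our knowledge, the threshold $\delta_*$ had not been attained by minimizing a fixed convex regularizer. There is no conflict with \cite{cm}, whose penalties do not depend on $A$. Convex regularizers that are optimal for a signal model alone are studied in \cite{tgv}, and a nonconvex penalty adapted to $A$ appears in \cite{selesnick}.

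Several ingredients come from earlier work. Subtracting a linear term from the $\ell_1$-norm is a known way to use side information \cite{zcl}. The approximation of AMP by polynomials is used in \cite{blm,mw,is}; in particular, \cite{is} simulates AMP by semidefinite programs in lifted variables. Proposition~\ref{oracle} is a random-features argument in the style of \cite{rr}. The cancelling pairs of rows in Theorem~\ref{universal} resemble weighted-majority decoding of linear codes \cite{rudolph}. The new point is that a nonlinear predictor can be stored in the rows of a single frame, without auxiliary variables.

\section{Lower Bounds on the Redundancy}\label{lowersec}

In this section $\sigma=0$. Both lower bounds rest on the construction of a vector that has the same measurements as a random sparse signal and a smaller penalty. This is an explicit, average-case relative of the $\ell_1$-quotient property \cite{woj}.

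\subsection{A competitor with the same measurements}

A vector is \emph{$\kappa$-Bernoulli--Gaussian} if its entries are independent, standard Gaussian with probability $\kappa$, and zero otherwise.

\begin{lemma}\label{competitor}
Let $\delta\le e^{-4}$ and $\omega=\sqrt{\kappa\delta/\log(1/\delta)}$. Let $P$ be an orthogonal projection of rank $m$ on $\R^n$. Suppose that $\mathcal I\subset[n]$ satisfies $|\mathcal I^c|\le m$ and
\[
\big|P_{ij}-\tfrac mn\one_{i=j}\big|\le n^{-2/5}\qquad\text{for }i,j\in\mathcal I .
\]
If $x$ is $\kappa$-Bernoulli--Gaussian, there is $z=z(x)$ with $Pz=Px$ and
\begin{equation}\label{zl1}
\E\|z\|_1\le(4\omega+o(1))\,n .
\end{equation}
If $\mathcal I=[n]$, then moreover, for all $i\in[n]$ and $\phi\in\R^n$,
\begin{equation}\label{zrow}
\E|z_i|\le3\omega+o(1),\qquad
\E|\ip\phi z|\le\sqrt\kappa\,\big(\|P\phi\|+(\delta^{1/4}+o(1))\|\phi\|\big).
\end{equation}
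The $o(1)$ terms are uniform in $P$, $\mathcal I$, $i$ and $\phi$.
\end{lemma}

\begin{proof}
Put $\alpha=\sqrt{\log(1/\delta)}\ge2$ and
\[
\eta(t)=\frac{\sgn(t)\one_{|t|>\alpha}}{\E\big[|Z|\one_{|Z|>\alpha}\big]},\qquad\chi(t)=\eta(t)-t .
\]
Then $\E Z\eta(Z)=1$, $\E|\eta(Z)|\le1/\alpha$ and $\E\eta(Z)^2\le e^{\alpha^2/2}=\delta^{-1/2}$. So $\E\chi(Z)^2\le\delta^{-1/2}$. Since $\chi$ is odd and orthogonal to $Z$, its Hermite expansion starts at degree three.

Let $v=Px$. Given the support $S$ of $x$, the vector $v$ is centered Gaussian with covariance $\Sigma_{ij}=\sum_{l\in S}P_{il}P_{jl}$. We have $\E\Sigma=\kappa P$ and $0\preceq\Sigma\preceq I$, and in particular $\sum_j\Sigma_{ij}^2\le1$. With $\nu_i=\sqrt{\Sigma_{ii}}$, define
\[
w_i=\begin{cases}\nu_i\chi(v_i/\nu_i),&i\in\mathcal I\text{ and }\nu_i\ge\omega,\\0,&\text{otherwise,}\end{cases}
\qquad z=v+w-Pw .
\]
Then $Pz=Px$. For $i,j\in\mathcal I$, the properties of $\eta$ and the Hermite expansion of $\chi$ give
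\begin{equation}\label{wbounds}
\begin{gathered}
\E|v_i+w_i|\le\E\nu_i/\alpha+\omega\le2\omega+o(1),\\
\E w_i^2\le\kappa\sqrt\delta+o(1),\qquad
|\E w_iw_j|\le\delta^{-1/2}\omega^{-4}\,\E|\Sigma_{ij}|^3 .
\end{gathered}
\end{equation}
Since $\kappa\delta^{3/2}\le\omega^2$, it follows that
\[
\E\|Pw\|^2=\sum_{i,j\in\mathcal I}P_{ij}\E w_iw_j\le(\kappa\delta^{3/2}+o(1))n+O(n^{3/5})\le(\omega^2+o(1))n .
\]
Hence $\E\|Pw\|_1\le(\omega+o(1))n$. Finally,
\[
\sum_{i\notin\mathcal I}\E|v_i|\le(m\,\E\|v\|^2)^{1/2}=m\sqrt\kappa\le(\omega+o(1))n .
\]
Adding these two bounds to the first line of \eqref{wbounds} proves \eqref{zl1}.

Now let $\mathcal I=[n]$. For $i\ne j$ we have $\sum_lP_{il}^2P_{jl}^2\le2n^{-4/5}$. Hoeffding's inequality gives $\Prob(|\Sigma_{ij}-\kappa P_{ij}|>n^{-1/5})\le2\exp(-n^{2/5})$. Therefore
\[
\sum_{j\ne i}\E|\Sigma_{ij}|^3\le\E\max_{j\ne i}|\Sigma_{ij}|=o(1).
\]
By \eqref{wbounds} and Gershgorin's theorem, $\|\E ww^T\|\le\kappa\sqrt\delta+o(1)$. So $\E(Pw)_i^2\le P_{ii}\|\E ww^T\|\le\omega^2+o(1)$, which gives the first bound in \eqref{zrow}. The second follows from $\ip\phi z=\ip{P\phi}x+\ip{(I-P)\phi}w$ by taking second moments.
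\end{proof}

\subsection{Comparison to the orthogonal baseline}

The Donoho--Tanner theorem does not apply to an orthogonal operator that was chosen after seeing $A$. The next result does.

\begin{theorem}\label{orth}
Let Assumption~\ref{model} hold with $\kappa\le1/2$ and $\delta\le c\,\kappa\log(1/\kappa)$, where $0<c\le e^{-4}$. With high probability over $A$, every orthogonal $\Phi\in\R^{n\times n}$ satisfies
\[
\Prob_x(\Phi\text{ recovers }x)\le8\sqrt c .
\]
\end{theorem}

\begin{proof}
Fix a matrix $A$ of rank $m$ that satisfies Lemma~\ref{gauss}(iii), and an orthogonal $\Phi$. Since $\det\Phi\ne0$, we may permute the rows so that $\Phi_{ii}\ne0$ for all $i$. Let $\mathcal E$ be the event that $\Phi$ recovers $x$, and put $P=\Phi P_A\Phi^T$. On $\mathcal E$, the vector $\Phi x$ is the unique $\ell_1$-minimizer in $\Phi x+\ker P$. By \cite[Theorem 3.1]{rf} it is then $m$-sparse. By optimality, there is $u\in\operatorname{range}P$ with $\|u\|_\infty\le1$ and $u_i=\sgn(\Phi x)_i$ whenever $(\Phi x)_i\ne0$.

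Let $S$ be the support of $x$, and let $\Gamma(S)$ be the set of rows whose support meets $S$. Almost surely $\Gamma(S)$ is the support of $\Phi x$, so $|\Gamma(S)|\le m$ on $\mathcal E$.

Let $\mathcal I$ be the set of $n^{1/10}$-sparse rows. We have $\mathcal I^c\subset\Gamma(S)$ with probability at least $1-n(1-\kappa)^{n^{1/10}}$. If $|\mathcal I^c|>m$, this gives $\Prob(\mathcal E)=o(1)$. Otherwise, Lemma~\ref{gauss}(iii) and orthogonality show that $P$ and $\mathcal I$ satisfy the hypotheses of Lemma~\ref{competitor}.

Let $S'=\{i\in S:i\in\Gamma(S\setminus\{i\})\}$. The event $i\in S$ is independent of $S\setminus\{i\}$, so
\[
\E\big[|S'|\one_{\mathcal E}\big]\le\frac\kappa{1-\kappa}\sum_i\Prob\big(i\notin S,\ i\in\Gamma(S),\ |\Gamma(S)|\le m\big)\le2\kappa m .
\]
For $i\in S\setminus S'$ we have $(\Phi x)_i=\Phi_{ii}x_i$, and hence $u_i=\sgn(\Phi_{ii}x_i)$.

Put $\tilde x_i=\sgn(\Phi_{ii}x_i)|Z_i|$, with independent standard Gaussians $Z_i$. By the symmetry of $X$, the vector $\tilde x$ is $\kappa$-Bernoulli--Gaussian. Let $z=z(\tilde x)$ be its competitor from Lemma~\ref{competitor}. On $\mathcal E$,
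\[
\|z\|_1\ge\ip uz=\ip u{\tilde x}\ge\sum_{i\in S}|Z_i|-2\sum_{i\in S'}|Z_i| .
\]
We take expectations on $\mathcal E$ and use $\E[|S|\one_{\mathcal E}]\ge\kappa n\Prob(\mathcal E)-\sqrt n$. By \eqref{zl1},
\[
\Prob(\mathcal E)\le4\sqrt{\pi/2}\;\omega/\kappa+4\delta+o(1).
\]
Since $\delta\le\sqrt\kappa$, we have $\omega/\kappa\le\sqrt{2c}$. Also $4\delta\le4c/e\le\sqrt c/5$. As $4\sqrt\pi+1/5<8$ and the $o(1)$ terms are uniform in $\Phi$, the theorem follows.
\end{proof}

\begin{corollary}\label{separation}
For every $\varepsilon\in(0,1)$ and $K\ge2$, there is a law of $X$ as in Assumption~\ref{model} such that, for large $n$:
\begin{enumerate}[(i)]
\item at $\delta=(1+\varepsilon)\kappa$, the trained Parseval frame \eqref{frame} of polynomial size recovers $x$ with probability at least $1-\varepsilon$;
\item at $\delta=K\kappa$, with high probability over $A$, no orthogonal operator recovers $x$ with probability greater than $\varepsilon$.
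\end{enumerate}
\end{corollary}

\begin{proof}
Put $c=(\varepsilon/8)^2$, and choose $\kappa$ with $c\log(1/\kappa)\ge K$. Choose $H$ in Proposition~\ref{thresholds} so that $\delta_*<(1+\varepsilon)\kappa$. Now apply Theorems~\ref{main} and~\ref{orth}.
\end{proof}

\subsection{Uniform recovery needs exponential redundancy}

\begin{lemma}[Proof in the supplementary material]\label{khintchine}
Let $x$ be $\kappa$-Bernoulli--Gaussian with $\kappa\le1/2$. Write $\phi=\phi'+\phi''$, where $\phi'$ keeps the $\lceil1/\kappa\rceil$ entries of $\phi$ of largest magnitude. Then
\[
\E|\ip\phi x|\ge\tfrac16\|\phi\|_{(\kappa)},\qquad\text{where }\ \|\phi\|_{(\kappa)}=\max\big\{\kappa\|\phi'\|_1,\ \sqrt\kappa\|\phi''\|\big\}.
\]
\end{lemma}

\begin{theorem}\label{exponential}
There are absolute constants $c,c'>0$ with the following property. Let $A$ be as in Assumption~\ref{model}, let $\kappa\le1/2$ and $k=\lceil\kappa n\rceil$, and let $\delta\le c\,\kappa\log(1/\kappa)$. With high probability over $A$, every $\Phi\in\R^{N\times n}$ that recovers all $k$-sparse vectors has $N\ge e^{c'k}$.
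\end{theorem}

\begin{proof}
Let $\theta$ be as in Lemma~\ref{gauss}(iv), take $c\le\min\{\theta,e^{-4}\}$, and fix $A$ satisfying Lemma~\ref{gauss}(iii) and (iv). Suppose that $\Phi$ recovers all $k$-sparse vectors and that $N(1-\theta)^{\lfloor k/3\rfloor}<1$. We derive a contradiction.

\emph{Step 1: removing the dense rows.} Sampling $\lfloor k/3\rfloor$ indices independently and uniformly shows that some set $S_0$, of size at most $k/3$, meets the support of every row with more than $\theta n$ nonzero entries. Let $\Phi_1$ consist of the rows that vanish on $S_0$. All of them are $\theta n$-sparse. Choose $x_0$ supported on $S_0$ such that $\ip\phi{x_0}\ne0$ for every other row $\phi$, and put $g=\Phi^T\sgn(\Phi x_0)$.

Let $x$ be $(2k/3)$-sparse, and let $h\in\ker A$ be nonzero. For large $t$, the recovery of $x\pm tx_0$ gives
\begin{align*}
0&<\|\Phi(x\pm tx_0+h)\|_1-\|\Phi(x\pm tx_0)\|_1\\
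&=\pm\ip gh+\|\Phi_1(x+h)\|_1-\|\Phi_1x\|_1 .
\end{align*}
Averaging over the two signs, we obtain
\begin{equation}\label{reduced}
\|\Phi_1(x+h)\|_1>\|\Phi_1x\|_1 .
\end{equation}
In particular, $\Phi_1\ne0$.

\emph{Step 2: sparse rows prefer the competitor.} Put $\kappa_1=\kappa/3$, and let $x$ be $\kappa_1$-Bernoulli--Gaussian. Let $z$ be its competitor for $P=P_A$ and $\mathcal I=[n]$. The corresponding $\omega$ satisfies $\omega/\kappa_1\le\sqrt{6c}$. For a row $\phi$ of $\Phi_1$, we apply the first bound in \eqref{zrow} to $\phi'$, and the second bound together with Lemma~\ref{gauss}(iv) to $\phi''$. This gives
\[
\E|\ip\phi z|\le\Big(3\sqrt{6c}+\frac1{100}+c^{1/4}+o(1)\Big)\|\phi\|_{(\kappa_1)}\le\frac1{12}\|\phi\|_{(\kappa_1)},
\]
provided that $c$ is a small enough absolute constant.

The event $\mathcal G$ that $x$ is $(2k/3)$-sparse has high probability. Since $\|\phi\|\le2\|\phi\|_{(\kappa_1)}/\kappa_1$, Lemma~\ref{khintchine} and the Cauchy--Schwarz inequality give $\E[|\ip\phi x|\one_{\mathcal G}]\ge\frac17\|\phi\|_{(\kappa_1)}$ for large $n$, uniformly in $\phi$. Summing over the rows yields
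\[
\E\|\Phi_1z\|_1<\E\big[\|\Phi_1x\|_1\one_{\mathcal G}\big].
\]
Since $Az=Ax$, this contradicts \eqref{reduced}.
\end{proof}

\begin{remark}
For $2\kappa<\delta\le c\kappa\log(1/\kappa)$, Theorems~\ref{universal} and~\ref{exponential} show that the smallest $N$ that allows uniform recovery is $e^{\Theta(n)}$.
\end{remark}

\section{Conclusion and Future Work}

A redundant analysis operator that is learned for a given measurement matrix can do more than sparsify the signal: it can store a nonlinear decoder. For Gaussian matrices and proportional sparsity, this leads to three regimes. Orthogonal operators need order $k\log(n/k)$ measurements. Parseval frames of polynomial size reach the Bayes-AMP threshold on typical signals, and they can be trained in polynomial time. Frames of exponential size recover all sparse vectors from $2k$ measurements, and for small $k/n$ this size is necessary.

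Several questions remain open. The exponent in Theorem~\ref{main} is not explicit and is presumably large, so our results do not account numerically for the experiments in \cite{kp}. We analyzed a specific convex training procedure, rather than gradient descent on the network loss. Theorem~\ref{orth} concerns exact recovery by the limiting decoder, and a version for approximate recovery at finite depth would be useful. Finally, we have not shown that $\delta_*$ is the best threshold attainable with polynomial redundancy.

\section*{Supplementary material}

\subsection*{Proof of Lemma~\ref{gauss}}

(i) This follows from the standard estimates for the extreme singular values of a Gaussian matrix \cite[Theorem 9.26]{rf}.

(ii) We use the Kashin--Garnaev--Gluskin theorem \cite{gg}: if a Gaussian matrix has $n'$ columns and at least $cn'$ rows, then with high probability its kernel vectors satisfy $\|h\|_1\ge c'\sqrt{n'}\|h\|$, where $c'>0$ depends only on $c$.

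Condition on $S$, which has size $(\kappa+o(1))n$ with high probability. Let the rows of $\Pi$ form an orthonormal basis of $(\operatorname{range}A_S)^\perp$, where $A_S$ consists of the columns indexed by $S$. Given $A_S$, the matrix $\Pi A_{S^c}$ is Gaussian with $m-|S|$ rows. If $Ah=0$, then $\Pi A_{S^c}h_{S^c}=0$, and so $\|h_{S^c}\|_1\ge c\sqrt n\|h_{S^c}\|$. Also $\|h_S\|\le\|A_S^+\|\|A\|\|h_{S^c}\|\le C\|h_{S^c}\|$. This proves the claim on $\ker A$. For general $h$, apply it to $h-A^+Ah$ and use (i).

(iii) For a fixed unit vector $\phi$, the variable $\|P_A\phi\|^2$ has mean $m/n$. It is distributed as a $2$-Lipschitz function of a uniform point on the sphere, so it deviates from its mean by more than $n^{-2/5}/2$ with probability at most $2\exp(-cn^{1/5})$. Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $2n^{1/10}$. Together they have $\exp(O(n^{1/10}\log n))$ points. By a union bound, all corresponding principal submatrices of $P_A-\frac mnI$ have norm at most $n^{-2/5}$.

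(iv) We have $\|P_A\phi\|\le\|A^+\|\|A\phi\|$. For small $\theta$, \cite[Theorem 9.26]{rf} and a union bound over the supports give, with high probability, $\|A^+\|\le2\sqrt{m/n}$ and
\[
\sqrt m\,\|A\phi\|\le\big(\sqrt m+3\sqrt{\theta n\log(e/\theta)}\big)\|\phi\|
\]
for all $\theta n$-sparse $\phi$. It remains to choose $\theta$ small enough. \qed

\subsection*{Proof of Lemma~\ref{polyse}}

\emph{Moments.} Let $v$ be obtained from $x$ and $e$ by a fixed sequence of linear combinations, entrywise polynomials and multiplications by $A$ or $A^T$. For fixed $j$, the power $v_i^j$ is a fixed linear combination of sums indexed by rooted trees. In each sum the root has the label $i$, and the labels of the other vertices are summed over. Each edge contributes an entry of $A$, and each vertex contributes a power of an entry of $x$ or $e$.

Consider a tree with $b$ edges. By Wick's formula, the expectation over $A$ is a sum over the pairings of these edges, each with weight $m^{-b/2}$. Identifying paired edges leaves a connected graph with at most $b/2$ edges, and hence at most $b/2$ free labels. All moments of $X$ and of the noise are finite, so each pairing contributes $O((n/m)^{b/2})=O(1)$. Thus every moment of every entry of $v$ is bounded, uniformly in $i$ and $n$. This applies to $q(\zeta y)$ and to all iterates in \eqref{amp}.

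\emph{State evolution.} Let $\eta_l^K$ be $\eta_l$ with its argument clipped to $[-K,K]$. These functions are Lipschitz. We mark the corresponding quantities in \eqref{se} and \eqref{amp} by $K$. By dominated convergence and induction, $\tau_l^K\to\tau_l$ and $\beta_l^K\to\beta_l$ as $K\to\infty$.

Write $v\approx v^K$ if $\|v-v^K\|/\sqrt n\to0$ in probability when first $n\to\infty$ and then $K\to\infty$. We show by induction that $w^l\approx w^{l,K}$ and $d^l\approx d^{l,K}$. This is trivial for $l=0$. If it holds for $l$, then $r^l\approx r^{l,K}$ by Lemma~\ref{gauss}(i). By Theorem~\ref{sethm}, the empirical law of $(x_i,r_i^l)$ then converges weakly, in probability, to the law of $(X,X+\tau_lZ)$. For any $K'$,
\begin{align*}
\|w^{l+1}-w^{l+1,K}\|\le{}&\|(\eta_l-\eta_l^{K'})(r^l)\|+\operatorname{Lip}(\eta_l^{K'})\,\|r^l-r^{l,K}\|\\
&+\|(\eta_l^{K'}-\eta_l^K)(r^{l,K})\| .
\end{align*}
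Divide by $\sqrt n$, and let $n$, $K$ and $K'$ tend to infinity in this order. The first term vanishes by the moment bounds, the second because $r^l\approx r^{l,K}$, and the third by Theorem~\ref{sethm}. Hence $w^{l+1}\approx w^{l+1,K}$, and \eqref{amp} gives $d^{l+1}\approx d^{l+1,K}$.

Weak convergence at step $t$ and the moment bounds now give the claimed limit, with $\sgn(X)$ replaced by $\max\{-1,\min\{1,X/\xi\}\}$ for any fixed $\xi>0$. The mean squared error of this replacement is at most $\Prob(0<|X|<\xi)$ per coordinate. Letting $\xi\to0$ completes the proof. \qed

\subsection*{Proof of Lemma~\ref{khintchine}}

Order the entries so that $|\phi_1|\ge|\phi_2|\ge\cdots$, and let $S$ be the support of $x$. With $Y=\sum_{i\in S}\phi_i^2$, we have $\E|\ip\phi x|=\sqrt{2/\pi}\,\E\sqrt Y$. Considering the smallest element of $S$ gives
\[
\E\sqrt Y\ge\sum_{i\le\lceil1/\kappa\rceil}|\phi_i|\,\kappa(1-\kappa)^{i-1}\ge\tfrac14\kappa\|\phi'\|_1 .
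\]
This suffices unless $\mu:=\kappa\|\phi''\|^2$ exceeds $(\kappa\|\phi'\|_1)^2$. In that case $\|\phi''\|_\infty^2\le(\kappa\|\phi'\|_1)^2<\mu$. So $Y''=\sum_{i\in S}(\phi_i'')^2$ has mean $\mu$ and second moment at most $2\mu^2$. By H\"older's inequality,
\[
\E\sqrt Y\ge\E\sqrt{Y''}\ge\mu^{3/2}\big/\sqrt{\E(Y'')^2}\ge\sqrt{\mu/2}.
\]
In both cases $\E\sqrt Y\ge\frac14\|\phi\|_{(\kappa)}$, and $\frac14\sqrt{2/\pi}>\frac16$. \qed

\begin{thebibliography}{99}

\bibitem{cenr} E.~J. Cand\`es, Y.~C. Eldar, D.~Needell, P.~Randall, Compressed sensing with coherent and redundant dictionaries, Appl. Comput. Harmon. Anal. 31 (2011) 59--73.

\bibitem{nam} S.~Nam, M.~E. Davies, M.~Elad, R.~Gribonval, The cosparse analysis model and algorithms, Appl. Comput. Harmon. Anal. 34 (2013) 30--56.

\bibitem{lista} K.~Gregor, Y.~LeCun, Learning fast approximations of sparse coding, in: Proc. ICML, 2010, pp. 399--406.

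\bibitem{admmdad} V.~Kouni, G.~Paraskevopoulos, H.~Rauhut, G.~C. Alexandropoulos, ADMM-DAD net: a deep unfolding network for analysis compressed sensing, in: Proc. ICASSP, 2022, pp. 1506--1510.

\bibitem{istagen} A.~Behboodi, H.~Rauhut, E.~Schnoor, Compressive sensing and neural networks from a statistical learning perspective, in: Compressed Sensing in Information Processing, Springer, 2022, pp. 247--277.

\bibitem{schnoor} E.~Schnoor, A.~Behboodi, H.~Rauhut, Generalization error bounds for iterative recovery algorithms unfolded as neural networks, arXiv:2112.04364.

\bibitem{kp} V.~Kouni, Y.~Panagakis, Generalization analysis of an unfolding network for analysis-based Compressed Sensing, arXiv:2303.05582.

\bibitem{adv} V.~Kouni, Adversarial generalization of unfolding (model-based) networks, arXiv:2509.15370.

\bibitem{survey} H.-H. Chou, J.~Maly, H.~Rauhut, Compressive sensing -- introduction and relations to deep learning, arXiv:2608.24211.

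\bibitem{alberti} G.~S. Alberti, E.~De~Vito, T.~Helin, M.~Lassas, L.~Ratti, M.~Santacesaria, Learning sparsity-promoting regularizers for linear inverse problems, arXiv:2412.16031.

\bibitem{genzel} M.~Genzel, G.~Kutyniok, M.~M\"arz, $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?, Appl. Comput. Harmon. Anal. 52 (2021) 82--140.

\bibitem{dt} D.~L. Donoho, J.~Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009) 1--53.

\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy, J.~A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014) 224--294.

\bibitem{dmm} D.~L. Donoho, A.~Maleki, A.~Montanari, Message-passing algorithms for compressed sensing, Proc. Natl. Acad. Sci. USA 106 (2009) 18914--18919.

\bibitem{kmssz} F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~Sun, L.~Zdeborov\'a, Statistical-physics-based reconstruction in compressed sensing, Phys. Rev. X 2 (2012) 021005.

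\bibitem{cm} M.~Celentano, A.~Montanari, Fundamental barriers to high-dimensional regression with convex penalties, Ann. Statist. 50 (2022) 170--196.

\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, J.~Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, Found. Trends Mach. Learn. 3 (2011) 1--122.

\bibitem{wv} Y.~Wu, S.~Verd\'u, R\'enyi information dimension: fundamental limits of almost lossless analog compression, IEEE Trans. Inf. Theory 56 (2010) 3721--3748.

\bibitem{cmw} M.~Celentano, A.~Montanari, Y.~Wu, The estimation error of general first order methods, in: Proc. COLT, 2020.

\bibitem{ludo} Y.~M. Lu, M.~N. Do, A theory for sampling signals from a union of subspaces, IEEE Trans. Signal Process. 56 (2008) 2334--2345.

\bibitem{bd} T.~Blumensath, M.~E. Davies, Sampling theorems for signals from the union of finite-dimensional linear subspaces, IEEE Trans. Inf. Theory 55 (2009) 1872--1882.

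\bibitem{rf} S.~Foucart, H.~Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.

\bibitem{gpv} R.~Giryes, Y.~Plan, R.~Vershynin, On the effective measure of dimension in the analysis cosparse model, IEEE Trans. Inf. Theory 61 (2015) 5745--5753.

\bibitem{bm} M.~Bayati, A.~Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Trans. Inf. Theory 57 (2011) 764--785.

\bibitem{bmn} R.~Berthier, A.~Montanari, P.-M. Nguyen, State evolution for approximate message passing with non-separable functions, Inf. Inference 9 (2020) 33--79.

\bibitem{blm} M.~Bayati, M.~Lelarge, A.~Montanari, Universality in polytope phase transitions and message passing algorithms, Ann. Appl. Probab. 25 (2015) 753--822.

\bibitem{hy} B.~He, X.~Yuan, On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers, Numer. Math. 130 (2015) 567--577.

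\bibitem{kxah} M.~A. Khajehnejad, W.~Xu, A.~S. Avestimehr, B.~Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, IEEE Trans. Inf. Theory 61 (2015) 5116--5128.

\bibitem{karan} A.~Karan, K.~Shah, S.~Chen, Y.~C. Eldar, Unrolled denoising networks provably learn to perform optimal Bayesian inference, in: Proc. NeurIPS, 2024.

\bibitem{tgv} Y.~Traonmilin, R.~Gribonval, S.~Vaiter, A theory of optimal convex regularization for low-dimensional recovery, Inf. Inference 13 (2024).

\bibitem{selesnick} I.~Selesnick, Sparse regularization via convex analysis, IEEE Trans. Signal Process. 65 (2017) 4481--4494.

\bibitem{zcl} X.~Zhang, W.~Cui, Y.~Liu, Compressed sensing with prior information via maximizing correlation, in: Proc. IEEE ISIT, 2017.

\bibitem{mw} A.~Montanari, A.~S. Wein, Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation, arXiv:2212.06996.

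\bibitem{is} M.~Ivkov, T.~Schramm, Semidefinite programs simulate approximate message passing robustly, in: Proc. STOC, 2024.

\bibitem{rr} A.~Rahimi, B.~Recht, Weighted sums of random kitchen sinks: replacing minimization with randomization in learning, in: Proc. NIPS, 2008.

\bibitem{rudolph} L.~D. Rudolph, W.~E. Robbins, One-step weighted-majority decoding, IEEE Trans. Inf. Theory 18 (1972) 446--448.

\bibitem{woj} P.~Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010) 1--13.

\bibitem{gg} A.~Yu. Garnaev, E.~D. Gluskin, On widths of the Euclidean ball, Soviet Math. Dokl. 30 (1984) 200--204.

\end{thebibliography}

\end{document}
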